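\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Freg}{\mathscr{F}_{\mathrm{reg}}}
\newcommand{\Firr}{\mathscr{F}_{\mathrm{irr}}}
\newcommand{\Fext}{\mathscr{F}_{\mathrm{ext}}}
\newcommand{\Fdec}{\mathscr{F}_{k\text{-}\mathrm{dec}}}
\newcommand{\Fopt}{\mathscr{F}_{k\text{-}\mathrm{opt}}}

\begin{document}
\title{Short Proofs of Two Theorems on\\ $k$-bit Delay Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
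Hashimoto and Iwata proved two theorems on binary codes for a finite-alphabet i.i.d.\ source that use finitely many code tables and have decoding delay at most $k$ bits. Among regular and extendable codes of this kind, one never needs two tables with the same set of possible first $k$ output bits. Moreover, from any recurrent table of an optimal code, every continuation of a possible first $k$ output bits is again possible. We give short, self-contained proofs of both theorems under their original hypotheses. The main step is that deleting a forced output bit preserves a local criterion for decodability due to Sugiura, Kamamoto, and Moriya.
\end{abstract}

\section{Introduction}

An encoder that switches between code tables can compress better than a Huffman code if the decoder may look a few bits ahead. The AIFV codes of Yamamoto, Tsuchihashi, and Honda \cite{YTH} do so with two tables and two bits of delay, and the AIFV-$m$ codes of \cite{HYH} with $m$ tables and $m$ bits. Sugiura, Kamamoto, and Moriya \cite{SKM} describe general codes of bounded delay by attaching to each table a set of binary sequences called its \emph{mode}. The structure and construction of optimal codes in that description are studied in \cite{SNYKM}, where a sufficiently rich fixed list of modes is shown to suffice.

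Hashimoto and Iwata introduced \emph{$k$-bit delay decodable code-tuples} in \cite{HI1} and proved two theorems about the regular, extendable ones in \cite{HI}. The first says that the tables may be taken to have pairwise different sets of possible first $k$ output bits, so that $2^{(2^k)}$ tables are enough. The second says that, in an optimal code-tuple, the tree of outputs from a recurrent table branches at every node of depth at least $k$. Their later papers treat the optimality of AIFV codes for $k=2$ \cite{HI2}, a further reduction of the number of tables \cite{HIred}, and alphabetic codes \cite{HIalph}.

This paper reproves both theorems of \cite{HI} for every $k \geq 0$, using only elementary linear algebra as outside input. The larger saving is in the second theorem. Its proof in \cite{HI}, the only one known to us, deletes an output bit that is forced by the preceding bits. To do so, it unfolds the encoder along all source sequences up to a certain length. It then checks the delay by reinserting the bit, which takes four auxiliary lemmas and a long case analysis. We keep the idea of deleting a forced bit and replace the rest by two observations.
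\begin{itemize}
\item The new encoder need not remember the source sequence. It only needs to know which bits remain to be written before the forced bit.
\item Deleting a forced bit preserves both the prefix relation and the incomparability of outputs, and it never lengthens a sequence. The decodability conditions of \cite{SKM} involve nothing else. Hence, applying the deletion to the modes as well as to the codewords proves the delay bound at once.
\end{itemize}
For the first theorem we keep the idea of \cite{HI} of redirecting transitions to a table of least bias, which is a policy improvement step \cite{Put}. Modes let us redirect all transitions together, with no induction on the number of tables. Both proofs end with the same comparison lemma, and neither needs homomorphisms of code-tuples.

Section \ref{sec:pre} gives the definitions and four basic lemmas. Section \ref{sec:main} proves the two theorems, and Section \ref{sec:con} concludes. Appendix \ref{app:exist} deduces that an optimal code-tuple exists, Appendix \ref{app:lem} proves the four lemmas, and Appendix \ref{app:not} indexes the notation.

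\section{Preliminaries}
\label{sec:pre}

Throughout, we fix an integer $k \geq 0$, a finite source alphabet $\cS$ with $|\cS| \geq 2$, and a probability distribution $\mu$ on $\cS$ with all $\mu(s)>0$. The coding alphabet is $\cC \coloneqq \{0,1\}$. This setting and Definitions \ref{def:tuple}, \ref{def:dec}, and \ref{def:len} are those of \cite{HI}.

We write $\cC^{\ast}$, $\cC^{k}$, and $\cC^{\leq k}$ for the sets of sequences over $\cC$ of finite length, of length $k$, and of length at most $k$, and similarly for $\cS$. The empty sequence is $\lambda$, and $\cS^{+} \coloneqq \cS^{\ast}\setminus\{\lambda\}$. A sequence $x$ has length $|x|$ and letters $x_1,x_2,\ldots$. The relation $v \preceq w$ (resp.\ $v \prec w$) means that $v$ is a prefix (resp.\ proper prefix) of $w$; then $v^{-1}w$ is what remains of $w$ after removing $v$. Two sequences are \emph{comparable} if one is a prefix of the other. Any two prefixes of one sequence are comparable. For a set $\mathcal{A}$ of sequences, $w\mathcal{A} \coloneqq \{wv : v \in \mathcal{A}\}$.

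\subsection{Code-tuples}
\label{sub:tuple}

\begin{definition}
\label{def:tuple}
A \emph{code-tuple} $F(f,\tau)$ consists of a finite non-empty index set $[F]$, of size $|F|$, and mappings $f_i : \cS \to \cC^{\ast}$ (the \emph{code tables}) and $\tau_i : \cS \to [F]$ for $i \in [F]$. These extend to $\cS^{\ast}$ by $f^{\ast}_i(\lambda) = \lambda$, $\tau^{\ast}_i(\lambda) = i$, and
\[
f^{\ast}_i(sx) = f_i(s)f^{\ast}_{\tau_i(s)}(x), \qquad \tau^{\ast}_i(sx) = \tau^{\ast}_{\tau_i(s)}(x) \qquad (s \in \cS,\ x \in \cS^{\ast}).
\]
The indices $\tau^{\ast}_j(x)$, $x \in \cS^{\ast}$, are \emph{reachable} from $j$. Let $\cR_F$ be the set of indices reachable from every $j \in [F]$; we call these \emph{recurrent}. The class $\Firr$ of \emph{irreducible} code-tuples consists of those with $\cR_F = [F]$.
\end{definition}

Call $\cI \subseteq [F]$ \emph{closed} if it is non-empty and $\tau_i(s) \in \cI$ for all $i \in \cI$ and $s \in \cS$. Keeping only the indices in $\cI$ then gives a code-tuple $F|_{\cI}$. Every closed set contains a minimal closed set. If $\cI$ is minimal, then $F|_{\cI}$ is irreducible, because the indices reachable from any $j \in \cI$ form a closed subset of $\cI$ (cf.\ \cite[Lemma 5]{HIred}).

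\subsection{$k$-bit Delay Decodable and Extendable Code-tuples}

\begin{definition}
\label{def:dec}
Let $\cP^{\ast}_{F,i}$ be the set of all prefixes of the sequences $f^{\ast}_i(x)$, $x \in \cS^{\ast}$. For $n \geq 0$ and $b \in \cC^{\ast}$, put $\cP^n_{F,i} \coloneqq \cP^{\ast}_{F,i} \cap \cC^n$ and
\[
\bar{\cP}^k_{F,i}(b) \coloneqq \{c \in \cC^k : f^{\ast}_i(x) \succeq bc \text{ and } f_i(x_1) \succ b \text{ for some } x \in \cS^{+}\}.
\]
The class $\Fdec$ of \emph{$k$-bit delay decodable} code-tuples consists of those satisfying, for all $i \in [F]$ and $s,s' \in \cS$,
\begin{itemize}
\item[(D1)] $\cP^k_{F,\tau_i(s)} \cap \bar{\cP}^k_{F,i}(f_i(s)) = \emptyset$;
\item[(D2)] $\cP^k_{F,\tau_i(s)} \cap \cP^k_{F,\tau_i(s')} = \emptyset$ whenever $s \neq s'$ and $f_i(s) = f_i(s')$.
\end{itemize}
The class $\Fext$ of \emph{extendable} code-tuples consists of those with $\cP^1_{F,i} \neq \emptyset$ for all $i$.
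\end{definition}

In an extendable code-tuple, any output can be lengthened by appending source symbols, and so can be made arbitrarily long. In every code-tuple,
\begin{equation}
\label{eq:incl}
f_i(s)\cP^{\ast}_{F,\tau_i(s)} \subseteq \cP^{\ast}_{F,i}.
\end{equation}

\subsection{Modes}

Conditions (D1) and (D2) refer to the exact sets of outputs, which are hard to follow when $F$ is modified. We use instead the conditions of \cite[Rule 3]{SKM}, with the lengths bounded by $k$.

\begin{definition}
\label{def:mode}
A \emph{mode family} of $F(f,\tau)$ is a family of non-empty sets $\cM_i \subseteq \cC^{\leq k}$, $i \in [F]$, whose sets of \emph{expanded codewords} $\cE_i(s) \coloneqq f_i(s)\cM_{\tau_i(s)}$ satisfy the following for all $i \in [F]$ and $s,s' \in \cS$.
\begin{itemize}
\item[(M1)] If $s \neq s'$, no member of $\cE_i(s)$ is comparable with a member of $\cE_i(s')$.
\item[(M2)] Every member of $\cE_i(s)$ has a prefix in $\cM_i$.
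\end{itemize}
\end{definition}

By the next two lemmas, $F$ has a mode family exactly when $F \in \Fext \cap \Fdec$. They are proved in Appendices \ref{app:nec} and \ref{app:suf}. Related statements are \cite[Theorem 1]{SKM}, \cite[Lemma 5]{HI}, and \cite[Lemma 2]{HIred}.

\begin{lemma}
\label{lem:nec}
If $F \in \Fext \cap \Fdec$, then $\cM_i \coloneqq \cP^k_{F,i}$ is a mode family of $F$. It also satisfies the following for all $i \in [F]$.
\begin{itemize}
\item[(M3)] Every member of $\cM_i$ is a prefix of a member of $\cE_i(s)$ for some $s \in \cS$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:suf}
If $F(f,\tau)$ has a mode family $(\cM_i)$, then
\begin{itemize}
\item[(i)] $|f^{\ast}_i(x)| \geq \lfloor |x|/|F| \rfloor$ for all $i \in [F]$ and $x \in \cS^{\ast}$;
\item[(ii)] for all $i \in [F]$, every member of $\cP^k_{F,i}$ has a prefix in $\cM_i$;
\item[(iii)] $F \in \Fext \cap \Fdec$.
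\end{itemize}
\end{lemma}

\subsection{Average Codeword Length}

\begin{definition}
\label{def:len}
Let $Q(F)$ be the stochastic matrix whose $(i,j)$ entry is $\sum_{s : \tau_i(s) = j} \mu(s)$. The class $\Freg$ of \emph{regular} code-tuples consists of those for which exactly one real row vector $\pi$ satisfies $\pi Q(F) = \pi$ and $\sum_i \pi_i = 1$. This vector is written $\pi(F)$. We put
\[
L_i(F) \coloneqq \sum_{s \in \cS} \mu(s)|f_i(s)|, \qquad L(F) \coloneqq \sum_{i \in [F]} \pi_i(F)L_i(F),
\]
the latter for $F \in \Freg$. The class $\Fopt$ of \emph{optimal} code-tuples consists of the minimizers of $L$ over $\Freg \cap \Fext \cap \Fdec$.
\end{definition}

Lemma \ref{lem:markov} records two standard facts on Markov chains; the vector $h$ plays the role of the bias in \cite[Sec.~8.2]{Put}. Lemma \ref{lem:comp} is the comparison lemma used in both theorems. The proofs are in Appendices \ref{app:markov} and \ref{app:comp}.

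\begin{lemma}
\label{lem:markov}
Let $F(f,\tau)$ be a code-tuple.
\begin{itemize}
\item[(i)] If $F \in \Firr$, then $F \in \Freg$ and all $\pi_i(F)$ are positive.
\item[(ii)] If $F \in \Freg$, then there are real numbers $h_i$ with
\begin{equation}
\label{eq:bias}
L_i(F) + \sum_{s \in \cS} \mu(s)h_{\tau_i(s)} = L(F) + h_i \qquad (i \in [F]).
\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:comp}
Suppose that $F'(f',\tau')$ has a mode family and that real numbers $\ell$ and $h'_i$ satisfy
\begin{equation}
\label{eq:comp}
L_i(F') + \sum_{s \in \cS} \mu(s)h'_{\tau'_i(s)} \leq \ell + h'_i \qquad (i \in [F']).
\end{equation}
Let $\cI$ be a minimal closed set of $F'$. Then $F'|_{\cI} \in \Firr \cap \Fext \cap \Fdec$ and $L(F'|_{\cI}) \leq \ell$. If \eqref{eq:comp} is strict for some $i \in \cI$, then $L(F'|_{\cI}) < \ell$.
\end{lemma}

\section{Main Results}
\label{sec:main}

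Each proof below starts from a code-tuple $F(f,\tau) \in \Freg \cap \Fext \cap \Fdec$. We give it the mode family $\cM_i \coloneqq \cP^k_{F,i}$ of Lemma \ref{lem:nec}, with expanded codewords $\cE_i(s)$, and we fix numbers $h_i$ satisfying \eqref{eq:bias}.

\subsection{Theorem \ref{thm:one}}
\label{sub:one}

Put $\mathscr{P}^k_F \coloneqq \{\cP^k_{F,i} : i \in [F]\}$. The first theorem says that at most one table is needed for each member of this set.

\begin{theorem}[{\cite[Theorem 1]{HI}}]
\label{thm:one}
Let $k \geq 0$ and $F \in \Freg \cap \Fext \cap \Fdec$. Then some code-tuple $F^{\dagger}$ has all of the following properties:
\begin{itemize}
\item[(a)] $F^{\dagger} \in \Firr \cap \Fext \cap \Fdec$;
\item[(b)] $L(F^{\dagger}) \leq L(F)$;
\item[(c)] $\mathscr{P}^k_{F^{\dagger}} \subseteq \mathscr{P}^k_F$;
\item[(d)] $|\mathscr{P}^k_{F^{\dagger}}| = |F^{\dagger}|$.
\end{itemize}
\end{theorem}

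\begin{proof}[Proof of Theorem \ref{thm:one}]
For each $\mathcal{A} \in \mathscr{P}^k_F$, choose an index $\rho(\mathcal{A})$ that minimizes $h_i$ subject to $\cM_i = \mathcal{A}$. Let $F'(f',\tau')$ have the same indices as $F$, with
\[
f'_i(s) \coloneqq f_i(s), \qquad \tau'_i(s) \coloneqq \rho(\cM_{\tau_i(s)}).
\]
Since $\cM_{\tau'_i(s)} = \cM_{\tau_i(s)}$, the expanded codewords do not change, so $(\cM_i)$ satisfies (M1)--(M3) for $F'$ too. Since $h_{\tau'_i(s)} \leq h_{\tau_i(s)}$, equation \eqref{eq:bias} gives \eqref{eq:comp} with $h' = h$ and $\ell = L(F)$.

The indices $\rho(\mathcal{A})$ form a closed set of $F'$. Take a minimal closed subset $\cI$ of it and put $F^{\dagger} \coloneqq F'|_{\cI}$. Lemma \ref{lem:comp} gives (a) and (b).

The sets $\cM_i$, $i \in \cI$, are distinct members of $\mathscr{P}^k_F$, and $\cP^k_{F^{\dagger},i} = \cP^k_{F',i}$ for $i \in \cI$. For (c) and (d) it therefore suffices to show $\cP^k_{F',i} = \cM_i$. The inclusion $\subseteq$ is Lemma \ref{lem:suf} (ii), as $\cM_i \subseteq \cC^k$. Conversely, let $c \in \cM_i$. Applying (M3) $n$ times in $F'$ gives $x \in \cS^n$ and $c' \in \cM_{\tau'^{\ast}_i(x)}$ with $c \preceq f'^{\ast}_i(x)c'$. For $n = k|F'|$, Lemma \ref{lem:suf} (i) gives $|f'^{\ast}_i(x)| \geq k$. Hence $c \preceq f'^{\ast}_i(x)$, and so $c \in \cP^k_{F',i}$.
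\end{proof}

By (d), we have $|F^{\dagger}| \leq 2^{(2^k)}$. As in \cite{HI}, it follows that $\Fopt \neq \emptyset$; see Appendix \ref{app:exist}.

\subsection{Theorem \ref{thm:two}}

The second theorem extends to delay $k$ the fact that no node of a binary Huffman tree has exactly one child.

\begin{theorem}[{\cite[Theorem 2]{HI}}]
\label{thm:two}
Let $k \geq 0$, $F \in \Fopt$, and $p \in \cR_F$. Then every $b \in \cC^{\ast}$ that has a prefix in $\cP^k_{F,p}$ belongs to $\cP^{\ast}_{F,p}$.
\end{theorem}

We first describe the deletion of one bit. The extra symbol $\infty$ means that no deletion is pending.

\begin{definition}
\label{def:del}
For $r,w \in \cC^{\ast}$, let $\delta_r(w)$ be $w$ with its $(|r|+1)$-th bit deleted if $r \prec w$, and $w$ itself otherwise. Let $r/w$ be $w^{-1}r$ if $w \preceq r$, and $\infty$ otherwise. Also put $\delta_{\infty}(w) \coloneqq w$ and $\infty/w \coloneqq \infty$.
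\end{definition}

\begin{lemma}
\label{lem:del}
Let $r \in \cC^{\ast} \cup \{\infty\}$ and $w,v \in \cC^{\ast}$.
\begin{itemize}
\item[(i)] We have $\delta_r(wv) = \delta_r(w)\delta_{r/w}(v)$ and $r/(wv) = (r/w)/v$. In particular, $\delta_r$ preserves $\preceq$.
\item[(ii)] If $w$ and $v$ are incomparable and their longest common prefix is not $r$, then $\delta_r(w)$ and $\delta_r(v)$ are incomparable.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:del}]
(i) If $r = wr'$, then both sides of the first identity equal $w\delta_{r'}(v)$, and both sides of the second equal $r'/v$. Otherwise $r/w = r/(wv) = \infty$, and no bit of $v$ is deleted, so $\delta_r(wv) = \delta_r(w)v$.

(ii) By symmetry, write $w = z0w'$ and $v = z1v'$. Since $z \neq r$, we have $r/z \neq \lambda$, so $\delta_{r/z}$ never deletes a first bit. By (i), $\delta_r(w) \succeq \delta_r(z)0$ and $\delta_r(v) \succeq \delta_r(z)1$.
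\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose that $b$ is a counterexample, and let $u$ be its longest prefix in $\cP^{\ast}_{F,p}$. Then
\begin{equation}
\label{eq:u}
u \in \cP^{\ast}_{F,p}, \qquad |u| \geq k, \qquad \{u0,u1\} \not\subseteq \cP^{\ast}_{F,p}.
\end{equation}
We build a better code-tuple that omits the forced bit after $u$. The construction is the usual composition of sequential transducers \cite{Ber}, restarted at $p$.

(Definition of $F'$): The indices of $F'(f',\tau')$ are the pairs $(j,r)$ with $j \in [F]$ such that either $r = \infty$, or $r$ is a suffix of $u$ and
\begin{equation}
\label{eq:forced}
\{r0,r1\} \not\subseteq \cP^{\ast}_{F,j}.
\end{equation}
By \eqref{eq:u}, the pair $(p,u)$ is an index. If $(j,r)$ is an index, then so is $(\tau_j(s), r/f_j(s))$. Indeed, if $r = f_j(s)r'$ and $r'0, r'1 \in \cP^{\ast}_{F,\tau_j(s)}$, then $r0,r1 \in \cP^{\ast}_{F,j}$ by \eqref{eq:incl}, contrary to \eqref{eq:forced}. We can thus define
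\[
f'_{(j,r)}(s) \coloneqq \delta_r(f_j(s)), \qquad \tau'_{(j,r)}(s) \coloneqq (\tau_j(s),\, r/f_j(s)),
\]
with one exception: a transition that would enter $(p,\infty)$ enters $(p,u)$ instead. We call such a transition a \emph{restart}.

($F'$ has a mode family): Put $\cM'_{(j,r)} \coloneqq \delta_r(\cM_j)$, a non-empty subset of $\cC^{\leq k}$. Since $|u| \geq k$, the mapping $\delta_u$ fixes every sequence of length $k$. Hence $\cM'_{(p,u)} = \cM'_{(p,\infty)}$, and the exception does not affect the expanded codewords. By Lemma \ref{lem:del} (i), these are
\[
\cE'_{(j,r)}(s) = \delta_r(f_j(s))\,\delta_{r/f_j(s)}(\cM_{\tau_j(s)}) = \delta_r(\cE_j(s)).
\]
Condition (M2) passes from $F$ to $F'$ because $\delta_r$ preserves $\preceq$. For (M1), take $w \in \cE_j(s)$ and $v \in \cE_j(s')$ with $s \neq s'$. They are incomparable and lie in $\cP^{\ast}_{F,j}$ by \eqref{eq:incl}. Their longest common prefix $z$ therefore satisfies $z0,z1 \in \cP^{\ast}_{F,j}$, so $z \neq r$ by \eqref{eq:forced}. By Lemma \ref{lem:del} (ii), $\delta_r(w)$ and $\delta_r(v)$ are incomparable.

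(A bit is saved): Let $\cI$ be a minimal closed set of $F'$. Since $|f'_{(j,r)}(s)| \leq |f_j(s)|$, equation \eqref{eq:bias} gives \eqref{eq:comp} with $h'_{(j,r)} \coloneqq h_j$ and $\ell = L(F)$. The inequality is strict at $(j,r)$ if $r \neq \infty$ and $r \prec f_j(s)$ for some $s$. We find such an index in $\cI$. By Lemma \ref{lem:del} (i), unless a restart occurs, reading $x$ leads from $(j,r)$ to $(\tau^{\ast}_j(x),\, r/f^{\ast}_j(x))$.

Take any $(j,r) \in \cI$. As $F \in \Fext$ and $p \in \cR_F$, some $x \in \cS^{+}$ satisfies $|f^{\ast}_j(x)| > |u|$ and $\tau^{\ast}_j(x) = p$. Without a restart, reading $x$ from $(j,r)$ would lead to $(p,\infty)$, which no transition enters. So a restart occurs, and $(p,u) \in \cI$.

Next, by \eqref{eq:u} and $F \in \Fext$, some $x$ satisfies $u \prec f^{\ast}_p(x)$. Write a shortest such $x$ as $ys$ with $s \in \cS$. Then $f^{\ast}_p(y) \preceq u$, so reading $y$ from $(p,u)$ causes no restart and leads to
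\[
(j,r) \coloneqq (\tau^{\ast}_p(y),\, f^{\ast}_p(y)^{-1}u) \in \cI.
\]
Here $r \prec f_j(s)$, because $u \prec f^{\ast}_p(y)f_j(s)$.

By Lemmas \ref{lem:comp} and \ref{lem:markov} (i), the code-tuple $F'|_{\cI}$ belongs to $\Freg \cap \Fext \cap \Fdec$ and satisfies $L(F'|_{\cI}) < L(F)$. This contradicts $F \in \Fopt$.
\end{proof}

\begin{example}
Let $k = 1$, $\cS = \{\mathrm{a},\mathrm{b}\}$, and $\mu(\mathrm{a}) = \mu(\mathrm{b}) = 1/2$. Each entry below gives a codeword and the next index.
\[
\begin{array}{c|cc}
F & p & q \\ \hline
\mathrm{a} & 0,\ q & 00,\ p \\
\mathrm{b} & 1,\ p & 01,\ p
\end{array}
\qquad\qquad
\begin{array}{c|cc}
F'|_{\cI} & (p,0) & (q,\lambda) \\ \hline
\mathrm{a} & 0,\ (q,\lambda) & 0,\ (p,0) \\
\mathrm{b} & 1,\ (p,0) & 1,\ (p,0)
\end{array}
\]
Since $01 \notin \cP^{\ast}_{F,p}$, the sequence $u = 0$ satisfies \eqref{eq:u}. The construction lowers the average codeword length from $4/3$ to $1$. The mode $\cM_q = \{0\}$ becomes $\cM'_{(q,\lambda)} = \{\lambda\}$. Allowing modes with members shorter than $k$ is what spares us from computing the sets $\cP^k_{F',(j,r)}$.
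\end{example}

\begin{remark}
Put $N \coloneqq |F|(|u|+2)$. The code-tuple $F'$ above has at most $N$ tables. For the same $u$, the auxiliary code-tuples in \cite{HI} have more than $|\cS|^{N}$ tables.
\end{remark}

\section{Conclusion}
\label{sec:con}

Both theorems of Hashimoto and Iwata follow by modifying a code-tuple so that it still has a mode family, and then restricting it to a minimal closed set. For Theorem \ref{thm:one}, the modification leaves the expanded codewords unchanged. For Theorem \ref{thm:two}, it replaces them by their images under the deletion of a forced bit.

\appendix

\section{Existence of an Optimal Code-tuple}
\label{app:exist}

A single injective table of fixed length $l \coloneqq \lceil \log_2 |\cS| \rceil$ has the mode $\{\lambda\}$, so it lies in $\Firr \cap \Fext \cap \Fdec$. By Theorem \ref{thm:one}, it suffices to minimize $L$ over the members $F$ of this class with $|F| \leq 2^{(2^k)}$ and $L(F) \leq l$. Up to renaming indices, there are finitely many choices of $\tau$. For each of them, $L(F)$ is a linear combination of the lengths $|f_i(s)|$ with fixed positive coefficients $\pi_i(F)\mu(s)$, so finitely many choices of $f$ satisfy $L(F) \leq l$. Hence the minimum is attained.

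\section{Proofs of Lemmas}
\label{app:lem}

\subsection{Proof of Lemma \ref{lem:nec}}
\label{app:nec}

The sets $\cM_i = \cP^k_{F,i}$ are non-empty because $F \in \Fext$.

(M1): Suppose $f_i(s)c \preceq f_i(s')c'$ with $s \neq s'$, $c \in \cM_{\tau_i(s)}$, and $c' \in \cM_{\tau_i(s')}$. As $|c| = |c'|$, we have $f_i(s) \preceq f_i(s')$. If equality holds, then $c = c'$, contrary to (D2). Otherwise, choose $y$ with $f^{\ast}_{\tau_i(s')}(y) \succeq c'$. Then $x = s'y$ shows $c \in \bar{\cP}^k_{F,i}(f_i(s))$, contrary to (D1).

(M2): A member of $\cE_i(s)$ has length at least $k$ and lies in $\cP^{\ast}_{F,i}$ by \eqref{eq:incl}. Its first $k$ bits form a member of $\cM_i$.

(M3): Given $c \in \cM_i$, choose $x$ with $c \preceq f^{\ast}_i(x)$. After appending symbols, we may assume that $x = sy$ and that $f^{\ast}_{\tau_i(s)}(y)$ has a prefix $c'$ of length $k$. Both $c$ and $f_i(s)c' \in \cE_i(s)$ are prefixes of $f^{\ast}_i(x)$, and $|c| = k$. Hence $c \preceq f_i(s)c'$. \qed

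\subsection{Proof of Lemma \ref{lem:suf}}
\label{app:suf}

For $x \in \cS^{\ast}$, put $\cE_i(x) \coloneqq f^{\ast}_i(x)\cM_{\tau^{\ast}_i(x)}$. This set is non-empty, and $\cE_i(\lambda) = \cM_i$. By (M2) at the index $\tau^{\ast}_i(y)$, every member of $\cE_i(ys)$ has a prefix in $\cE_i(y)$. By iteration,
\begin{equation}
\label{eq:chain}
\text{if $y \preceq x$, then every member of $\cE_i(x)$ has a prefix in $\cE_i(y)$.}
\end{equation}

(i) It suffices to show that any $|F|$ consecutive source symbols produce at least one bit. If they do not, an index repeats while nothing is written. That is, $f^{\ast}_j(y) = \lambda$ and $\tau^{\ast}_j(y) = j$ for some $j$ and $y \in \cS^{+}$, so that $\cE_j(y) = \cM_j$. Take $s \neq y_1$ and $w \in \cE_j(s)$. By (M2), $w$ has a prefix in $\cE_j(y)$, and by \eqref{eq:chain} it then has one in $\cE_j(y_1)$. This contradicts (M1).

(ii) Let $c \preceq f^{\ast}_i(x)$ with $|c| = k$, and take $w \in \cE_i(x)$. Then $c \preceq w$, and $w$ has a prefix $v \in \cM_i$ by \eqref{eq:chain}. Since $|v| \leq k$, we get $v \preceq c$.

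(iii) Part (i) gives $F \in \Fext$. If (D1) or (D2) fails, then there are $i$, $s$, $c \in \cP^k_{F,\tau_i(s)}$, and $x \in \cS^{+}$ with
\[
x_1 \neq s, \qquad f_i(s)c \preceq f^{\ast}_i(x).
\]
For (D1) this is immediate; for (D2), take $x = s'y$ with $f^{\ast}_{\tau_i(s')}(y) \succeq c$. Any member of $\cE_i(x)$ then has a prefix in $\cE_i(s)$ by (ii), and a prefix in $\cE_i(x_1)$ by \eqref{eq:chain}. These two prefixes are comparable, contrary to (M1). \qed

\subsection{Proof of Lemma \ref{lem:markov}}
\label{app:markov}

Write $Q = Q(F)$, and let $I$ be the identity matrix.

(i) The only closed set is $[F]$. If a real column vector $v$ satisfies $Qv = v$, then the indices at which $v$ is largest form a closed set, so $v$ is constant. Thus $I - Q$ has rank $|F|-1$, and the row vectors $z$ with $zQ = z$ form a line. Take $z \neq 0$ on this line and put $a_i \coloneqq |z_i|$. Then $aQ \geq a$ entrywise, and both sides have the same sum, so $aQ = a$. The support of $a$ is therefore closed, and hence is $[F]$. So $a/\sum_i a_i$ is positive, and it is the only point of the line with sum $1$.

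(ii) Write $\pi = \pi(F)$. If $zQ = z$, then $z + (1 - \sum_i z_i)\pi$ is fixed by $Q$ and has sum $1$, so it equals $\pi$. Thus $\pi$ spans the left kernel of $I - Q$, and the column space of $I - Q$ is $\{v : \pi v = 0\}$. This space contains the vector $(L_i(F) - L(F))_i$. Writing that vector as $(I-Q)h$ gives \eqref{eq:bias}. \qed

\subsection{Proof of Lemma \ref{lem:comp}}
\label{app:comp}

The code-tuple $F'|_{\cI}$ is irreducible and inherits a mode family, so it lies in $\Fext \cap \Fdec$ by Lemma \ref{lem:suf} (iii). By Lemma \ref{lem:markov} (i), the vector $\pi \coloneqq \pi(F'|_{\cI})$ exists and is positive. Multiply \eqref{eq:comp} by $\pi_i$ and sum over $i \in \cI$. The terms in $h'$ cancel because $\pi Q(F'|_{\cI}) = \pi$. What remains is $L(F'|_{\cI}) \leq \ell$, and this is strict if one of the summed inequalities is strict. \qed

\section{List of Notations}
\label{app:not}

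\begin{center}
\begin{tabular}{ll}
$\cS$, $\cC$, $\mu$, $\lambda$, $\preceq$, $\prec$, $v^{-1}w$ & start of Section \ref{sec:pre} \\
$[F]$, $|F|$, $f^{\ast}_i$, $\tau^{\ast}_i$, $\cR_F$, $\Firr$, $F|_{\cI}$ & Section \ref{sub:tuple} \\
$\cP^{\ast}_{F,i}$, $\cP^k_{F,i}$, $\bar{\cP}^k_{F,i}(b)$, $\Fdec$, $\Fext$ & Definition \ref{def:dec} \\
$\cM_i$, $\cE_i(s)$ & Definition \ref{def:mode} \\
$Q(F)$, $\pi(F)$, $L_i(F)$, $L(F)$, $\Freg$, $\Fopt$ & Definition \ref{def:len} \\
$h_i$ & Lemma \ref{lem:markov} \\
$\mathscr{P}^k_F$ & Section \ref{sub:one} \\
$\delta_r$, $r/w$, $\infty$ & Definition \ref{def:del}
\end{tabular}
\end{center}

\end{document}
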